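# Sketching for Distributed Halfspace Learning: Less Communication than the Interior Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a halfspace consistent with examples held by many clients is a basic task in distributed learning, and for small margins it is a general linear program. With $s$ clients in dimension $d$, the best known high-accuracy protocol runs an interior point method and communicates $\widetilde O(sd^{3/2}+d^2)$ words. In this paper, we show that $d^{3/2}$ words per client are not necessary. We give a randomized protocol that solves any system of linear inequalities over the unit ball to accuracy $\epsilon$ with $\widetilde O((sd^{7/5}+d^{5/2})\log(2/\epsilon))$ words, with no assumption on conditioning. This is a polynomial improvement for proper halfspace learning, maximum-margin classification and linear programming whenever $s\ge d^{1+\Omega(1)}$. The coordinator works in coordinates, built from optimal designs, in which every constraint has small $\ell_1$ norm. The clients never learn these coordinates and follow the iterates through short linear sketches. Our result concerns communication only: we do not bound the coordinator's running time, and we do not claim that the exponent $7/5$ is optimal.

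## 1 Introduction

In distributed learning, many clients hold labeled examples and a coordinator must fit one model to all of them. Halfspaces have been the main test case for the communication cost of this task [BBFM12, DPSV12, KLMY19, BKMS21]. Boosting finds a consistent majority vote of halfspaces in logarithmically many rounds. Finding a single consistent halfspace, or the one with the largest margin, appears to be more expensive. Perceptron-type methods pay a polynomial in the inverse margin, so for small margins one has to solve a distributed linear program to high accuracy.

When there are many clients, the main cost of such a solver is sending its iterates to all of them. A cutting plane method broadcasts $\widetilde O(d)$ points, or $\widetilde O(d^2)$ words per client. Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff and Ye [GLP+24] lowered this to $\widetilde O(d^{3/2})$ with an interior point method that takes $\widetilde O(\sqrt d)$ iterations. The published lower bounds grow only linearly in $d$ per client [VWW20, GLP+24]. To the best of our knowledge, the following question has remained open, even with unlimited local computation:

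> *Can many clients learn a consistent halfspace, or solve a linear program to high accuracy, with polynomially fewer than $d^{3/2}$ words per client?*

We answer yes. The obstacle to compressing the iterates is that the feasible region can be very thin. A sketch is then accurate only in coordinates adapted to the region, and sending those coordinates costs $d^2$ words per client. We get around this in three steps.

First, the coordinator draws $\widetilde O(d)$ points from a D-optimal design on an outer approximation of the feasible region. Every feasible point is a linear combination of them with coefficients of Euclidean norm at most one. If a constraint is nonnegative on these points, the $\ell_1$ norm of its values is just their sum, which is $\widetilde O(d)$ times its slack at their mean.

Second, for a vector of bounded $\ell_1$ norm, a sketch with $\widetilde O(r)$ rows supports inner product estimates with error of order $1/r$, instead of the usual $1/\sqrt r$. A client obtains such a sketch of all its constraints from $\widetilde O(r)$ broadcast vectors.

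Third, we regularize the design so that its mean moves slowly, and we reweight violated constraints at every time scale. Then only $\widetilde O((d/r)^{2/3})$ iterates must be sent in full each time the error is halved. The cost per client is
$$\widetilde O\big(dr+d\,(d/r)^{2/3}\big),$$
and $r=d^{2/5}$ balances the two terms.

**Our contributions:**

- We solve distributed linear feasibility with $\widetilde O((sd^{7/5}+d^{5/2})\log(2/\epsilon))$ words (Theorem 5.1).
- We obtain the same dependence on $s$ and $d$ for proper halfspace learning, maximum-margin classification and linear programming (Corollaries 5.2 and 5.3).
- We show how to maintain an $\ell_1$-bounded representation of all constraints although the coordinator sees only a few of them (Lemma E.2).

| Method | Words, for inverse polynomial accuracy |
|---|---|
| Cutting planes | $\widetilde O(sd^2)$ |
| Interior point method, polynomially conditioned input [GLP+24] | $\widetilde O(sd^{3/2}+d^2)$ |
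| Theorem 5.1 | $\widetilde O(sd^{7/5}+d^{5/2})$ |

**Roadmap.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the protocol, Section 5 states its guarantees, and Section 6 lists what remains open. The remaining proofs are in the appendix.

## 2 Related Work

**Distributed Learning and Linear Programming.** Balcan et al. [BBFM12] and Daumé et al. [DPSV12] studied the communication cost of learning halfspaces. Two-party bounds appear in [KLMY19, BKMS21]. Distributed versions of Clarkson's algorithm [Cla95] were given in [AKZ19, VWW20]. The closest work is [GLP+24], which builds on the interior point methods of [LS14, BLSS20].

**Sketching.** Song and Yu [SY21] introduced the coordinate-wise embedding property to speed up central path methods. Song, Wang, Yu and Zhang [SWYZ23] used it to sketch and de-sketch gradients in federated learning. Their scheme shortens each message, while its total communication bound matches that of uncompressed gradient descent. We use the second-moment bound from these papers (Lemma A.3). Our estimator also uses hashing sketches [CM05], and it removes heavy coordinates before estimating an inner product, as in [GGR04]. We estimate $\ell_1$ norms with Cauchy variables [Ind06]. Checking a sketch's output exactly, so that the iterates do not depend on the sketch, is an idea used in [BLSS20].

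**Designs and Reweighting.** Our coordinates come from D-optimal designs [KW60] and are volumetric spanners in the sense of [HK16]. Our reweighting is a multi-scale version of Clarkson's. Lemma C.1 uses the mistake-bound approach to covering numbers of [Zha02]. The exponent $2/3$ above is the same as in acceleration with a ball oracle [CJJ+20], although we do not use that method.

**Notations.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\operatorname{med}$ for the median. For a matrix $C$ of full row rank, $C^\dagger=C^\top(CC^\top)^{-1}$. For a distribution $\pi$ on vectors, $z_\pi=\mathbb E_\pi[x]$ and $\Sigma_\pi=\mathbb E_\pi[xx^\top]$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $d$, $1/\delta$ and $\log(2/\epsilon)$.

## 3 Problem Setup

There are $s$ clients, each with a two-way channel to a coordinator. We count the total communication over all channels, so a broadcast is paid for $s$ times. The parties share randomness, and local computation is free.

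The clients hold $n\ge s$ constraints $(u_i,b_i)\in\mathbb R^d\times\mathbb R$, partitioned arbitrarily. We assume that $n$ and the numbering of the constraints are known, which takes $O(s)$ words to arrange.

**Assumption 3.1.** For every $i$, we have $\|u_i\|_2\le1$ and $|b_i|\le1$, and every entry has at most $L$ bits.

**Definition 3.2 ($\epsilon$-feasibility).** Let $\epsilon\in(0,1]$. The coordinator must do one of the following:

- output $w$ with $\|w\|_2\le1$ and $\langle u_i,w\rangle\ge b_i-\epsilon$ for all $i$;
- report, correctly, that no $w$ with $\|w\|_2\le1$ satisfies $\langle u_i,w\rangle\ge b_i$ for all $i$.

The allowed failure probability is $\delta\in(0,1)$. A *word* has $O(L+\log(2nd/(\epsilon\delta)))$ bits.

We pass to homogeneous form. Let
$$D=d+1,\qquad a_i=(u_i,\ \epsilon/2-b_i),\qquad \mathcal B=\{(w,1):\|w\|_2\le1\}.$$
Note that $\|a_i\|_2\le2$. During the protocol the coordinator *admits* some constraints. Its *outer body* is
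$$P=\{x\in\mathcal B:\ \langle a_i,x\rangle\ge0\text{ for every admitted }i\},$$
which only shrinks. A ball in $P$ always means a $d$-dimensional ball in the hyperplane of $\mathcal B$.

## 4 Our Algorithm

We first describe an *ideal run*, in which the quantities attached to each constraint are known exactly. Sections 4.1 and 4.2 then reproduce this run with short messages.

Let $C_0$ be a sufficiently large absolute constant, and set
$$p=\lceil\log_2(4/\epsilon)\rceil,\qquad \ell=\lceil C_0\ln(ndp/\delta)\rceil,\qquad q=14\ell+1,\qquad r=\lceil d^{2/5}\rceil,$$
$$N=16D\ell,\qquad Q=40\ell^{3/2}N,\qquad \alpha_h=\frac{2^h}{8\ell^3},\qquad m=\frac{2\ell Q\sqrt D}{\alpha_0}.$$
Let $H$ be the least integer with $\alpha_H\ge Q$, and let $M=2^H$. Then $N,Q,M=\widetilde O(d)$ and $m=\widetilde O(d^{3/2})$. For large $C_0$, each of $H$, $\ln(2n+1)$ and $\log_2(e^4n)$ is at most $\ell$.

The run has $p$ phases, and each phase has $\ell$ epochs. Throughout a phase, constraint $i$ has a fixed tolerance $\sigma_i>0$, and the coordinator works in a fixed frame.

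**Definition 4.1 (Frame).** A frame for $(P,\sigma)$ consists of a matrix $\Phi\in\mathbb R^{N'\times D}$ with $N'\le\ell N$, at most $\ell$ matrices $B_k$ with $B_k\Phi=I_D$, and a label $k(i)$ for each constraint, such that

1. $\|\Phi x\|_2\le1$ for all $x\in P$;
2. $f_i:=B_{k(i)}^\top a_i/\sigma_i$ satisfies $\|f_i\|_1\le Q$ for all $i\in[n]$.

The coordinator knows the matrices, and each client knows the labels of its own constraints. The normalized violation of constraint $i$ at $x$ is
$$v_i(x):=-\langle a_i,x\rangle/\sigma_i=-\langle f_i,\Phi x\rangle .$$
In particular, $|v_i(x)|\le Q$ on $P$.

**Algorithm 1 (Ideal run).**

1. Set $P\gets\mathcal B$, $y\gets0$ and $\theta\gets1$. Take $\Phi=I_D/\sqrt2$, $B_1=\sqrt2I_D$ and $k(i)=1$.
2. Repeat $p$ times, starting each phase with $\sigma_i:=\langle a_i,y\rangle+\theta$ and $U\gets[n]$:
   - (a) For $k=1,\dots,\ell$:
     - (i) Admit each $i\in U$ independently with probability $\min\{1,m/|U|\}$.
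     - (ii) Run Algorithm 2 to get $\pi_1,\dots,\pi_M$ and a point $z^{(k)}$. Put $\tau_{ik}=\sigma_i+\langle a_i,z^{(k)}\rangle$.
     - (iii) Draw $t$ uniformly from $[M]$. Draw the $N$ columns of a matrix $C_k$ independently from $\pi_t$.
     - (iv) Draw $\xi_1,\dots,\xi_q\in\mathbb R^N$ with independent standard Cauchy entries. For $i\in U$, compute $\widehat\nu_i=\operatorname{med}_j|\langle a_i,C_k\xi_j\rangle|/(N\tau_{ik})$. If $\widehat\nu_i\le9$, remove $i$ from $U$ and give it the label $k$ for the next phase.
   - (b) Set $y\gets\frac12y+\frac1{2\ell}\sum_kz^{(k)}$ and $\theta\gets\theta/2$.
   - (c) Define the next frame by $\Phi x=\ell^{-1/2}(C_1^\dagger x,\dots,C_\ell^\dagger x)$ and $B_k=\ell^{1/2}[0\ \cdots\ C_k\ \cdots\ 0]$, with $C_k$ in position $k$.
3. Output $w$, where $(w,1)=y/(1-\theta)$.

An epoch has $M$ steps. For $0\le h\le H$, split $[M]$ into $2^h$ consecutive intervals of equal length, called the *blocks of depth $h$*. In each step the coordinator maximizes
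$$F(\pi)=\frac1D\ln\det\Sigma_\pi-\|\Phi z_\pi\|_2^2 .$$

**Algorithm 2 (Epoch).**

1. Set $\omega_{i,h}\gets1$ for all $i$ and all $h<H$. Admit each $i\in[n]$ independently with probability $\min\{1,m/n\}$.
2. For $t=1,\dots,M$:
   - (a) If $P$ contains no ball of radius $\epsilon/4$, report infeasibility and end the run.
   - (b) Let $P_t=P$. Let $\pi_t$ be a finitely supported maximizer of $F$ over distributions on $P_t$, chosen by a fixed rule. Let $z_t=z_{\pi_t}$.
   - (c) For each block $I$ of depth $h<H$ that ends at $t$, let $z_I=\frac1{|I|}\sum_{t'\in I}z_{t'}$. For each $i$, put
     $$g_{i,I}=\min\big\{1,\ 2^{-h}\exp\big(v_i(z_I)/(2\alpha_h)\big)\big\}.$$
     Draw a fresh shared uniform variable $\chi_{i,I}\in[0,1]$, and admit $i$ if $\chi_{i,I}\le\frac mn\omega_{i,h}\,g_{i,I}$. Then set $\omega_{i,h}\gets\omega_{i,h}(1+g_{i,I})$.
3. Return $\pi_1,\dots,\pi_M$ and $z_{[M]}$.

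Two features of step 2(c) make it cheap to implement.

- **Accuracy depends on depth.** Depth $h$ has $2^h$ blocks, but its scale $\alpha_h$ also grows like $2^h$. Frequent messages can therefore be coarse.
- **Weights are stable.** The function $\ln g_{i,I}$ is Lipschitz in the violation. Small additive errors in the violations change the weights by only a constant factor.

### 4.1 $\mathsf{sk}/\mathsf{desk}$ for $\ell_1$-bounded Constraints

Let $R$ be the stack of the following $2q$ independent matrices, so that it has $\widetilde O(r)$ rows.

- Each of $T_1,\dots,T_q\in\{0,1\}^{4r\times N'}$ has a single $1$ in every column, placed in an independent uniform row.
- Each of $S_1,\dots,S_q\in\mathbb R^{16r\times N'}$ has independent uniform entries $\pm1/\sqrt{16r}$.

For $\Delta\in\mathbb R^{N'}$ and $\zeta>0$, let $\Delta^\zeta$ keep the entries of $\Delta$ of absolute value larger than $\zeta/Q$, and set the others to zero. The message $\mathsf{sk}_\zeta(\Delta)$ consists of $S_1\Delta,\dots,S_q\Delta$ and the nonzero entries of $\Delta^\zeta$ with their indices.

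A receiver who knows $Rf$ first computes the coordinate-wise median $\widetilde f$ of the vectors $T_j^\top T_jf$. It forms $\widehat f$ by applying the soft threshold $t\mapsto\operatorname{sign}(t)(|t|-Q/r)_+$ to each coordinate of $\widetilde f$. It returns
$$\mathsf{desk}(Rf,\mathsf{sk}_\zeta(\Delta))=\langle\widehat f,\Delta^\zeta\rangle+\operatorname{med}_j\langle S_jf-S_j\widehat f,\ S_j\Delta\rangle .$$

**Theorem 4.2.** Fix $f,\Delta\in\mathbb R^{N'}$ with $\|f\|_1\le Q$. Except with probability $2(N'+1)e^{-\ell}$,
$$\big|\mathsf{desk}(Rf,\mathsf{sk}_\zeta(\Delta))-\langle f,\Delta\rangle\big|\le\zeta+Q\|\Delta\|_2/r .$$

*Proof.* Each coordinate of $T_j^\top T_jf-f$ has expected absolute value at most $Q/(4r)$. By Markov's inequality and Lemma A.1, $\|\widetilde f-f\|_\infty\le Q/r$ except with probability $2N'e^{-\ell}$.

Condition on $T_1,\dots,T_q$ for which this holds. Each coordinate of $\widehat f$ lies between $0$ and the corresponding coordinate of $f$, and is within $2Q/r$ of the latter. Therefore
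$$\|\widehat f\|_1\le Q,\qquad \|f-\widehat f\|_2^2\le\|f-\widehat f\|_1\|f-\widehat f\|_\infty\le2Q^2/r .$$
The first bound gives $|\langle\widehat f,\Delta-\Delta^\zeta\rangle|\le\zeta$.

By Lemma A.3 and the second bound, $\langle S_j(f-\widehat f),S_j\Delta\rangle$ has mean $\langle f-\widehat f,\Delta\rangle$ and variance at most $Q^2\|\Delta\|_2^2/(4r^2)$. By Chebyshev's inequality and Lemma A.1, the median is within $Q\|\Delta\|_2/r$ of this mean, except with probability $2e^{-\ell}$. ∎

### 4.2 The Protocol

Put $\zeta_h=\alpha_h/(3\ell)$ and $\rho_h=r\zeta_h/Q$.

At the start of each phase, the parties draw a fresh shared $R$. The coordinator broadcasts $y$ and all the matrices $B_kR^\top$. The owner of constraint $i$ computes $\sigma_i$ and
$$Rf_i=(B_{k(i)}R^\top)^\top a_i/\sigma_i .$$

Step 2(a)(i) of Algorithm 1 and step 1 of Algorithm 2 are carried out directly: the parties compute $|U|$, and the clients upload the sampled constraints. For the test in step 2(a)(iv), the coordinator broadcasts $z^{(k)}$ and the vectors $C_k\xi_j$. Step 2(c) of Algorithm 2 is implemented as follows.

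**Algorithm 3 (A block $I$ of depth $h$).**

1. The coordinator keeps an *anchor* $o_h$ for each depth.
   - If $I$ is the first block of depth $h$ in the epoch, or if $\|\Phi(z_I-o_h)\|_2>\rho_h$, it sets $o_h\gets z_I$ and broadcasts this point. The clients set $\widehat v_i=v_i(o_h)$.
   - Otherwise it broadcasts $\mathsf{sk}_{\zeta_h}(\Delta)$ for $\Delta=\Phi(z_I-o_h)$. The clients set $\widehat v_i=v_i(o_h)-\mathsf{desk}(Rf_i,\mathsf{sk}_{\zeta_h}(\Delta))$.
2. The clients maintain $\widehat g_{i,I}$ and $\widehat\omega_{i,h}$ by the formulas of Algorithm 2, with $\widehat v_i$ in place of $v_i(z_I)$. Before updating the weight, they upload $(i,u_i,b_i)$ if $\chi_{i,I}\le e^2\frac mn\widehat\omega_{i,h}\,\widehat g_{i,I}$.
3. For each uploaded constraint, the coordinator computes the exact values of $\omega_{i,h}$ and $g_{i,I}$. It admits the constraint only if Algorithm 2 would.

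Every real number that the coordinator sends is rounded to one word. We regard the rounded test in step 2(a)(iv) as part of the ideal run. The ideal run therefore does not involve $R$.

## 5 Correctness and Communication Complexity

**Theorem 5.1 (Informal version of Theorem F.3).** Under Assumption 3.1, with probability at least $1-\delta$, the protocol solves $\epsilon$-feasibility using
$$\widetilde O\big((sd^{7/5}+d^{5/2})\log(2/\epsilon)\big)\text{ words}.$$

*Proof Sketch.* The weights ensure that each constraint is badly violated by only $O(\log n)$ blocks of each depth. It follows that the average point of an epoch violates every constraint by at most half its tolerance (Appendix D). This allows a phase to halve $\theta$ while all tolerances stay positive. In expectation, each epoch also gives $\ell_1$-bounded coordinates to half of the constraints that still lack them, so the phase ends with a new frame (Appendix E). Finally, the regularizer in $F$ limits the number of anchors, and the sketches reproduce the ideal run exactly (Appendix F). ∎

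For classification, let $u_i$ be the $i$th feature vector multiplied by its label in $\{-1,1\}$. The margin of $w$ is $\min_i\langle u_i,w\rangle$.

**Corollary 5.2 (Proper halfspace learning).** Suppose some vector in the unit ball has margin at least a known $\gamma\in(0,1]$. With probability at least $1-\delta$, the coordinator finds a halfspace that classifies all $n$ examples correctly, using $\widetilde O((sd^{7/5}+d^{5/2})\log(2/\gamma))$ words, where the word length is taken with $\epsilon=\Theta(\gamma)$.

**Corollary 5.3 (Maximum margin and linear programming).** With probability at least $1-\delta$, each of the following can be found using $\widetilde O((sd^{7/5}+d^{5/2})\log^2(2/\epsilon))$ words.

1. A vector in the unit ball whose margin is within $\epsilon$ of the largest possible.
2. A vector $w$ in the unit ball that violates no constraint by more than $\epsilon$ and satisfies $\langle c,w\rangle\ge\mathrm{OPT}-\epsilon$. Here $c$ is a given vector with $\|c\|_2\le1$ and $L$-bit entries, and the following program is assumed feasible:
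$$\mathrm{OPT}=\max\{\langle c,w\rangle:\ \|w\|_2\le1,\ \langle u_i,w\rangle\ge b_i\text{ for all }i\}.$$

**Remark 5.4.** Theorem 1.10 of [GLP+24] is stated for linear programs in standard form, the dual of the inequality form used here. When the condition number, the ratio of outer to inner radius, and $1/\epsilon$ are polynomially bounded, it gives $\widetilde O(sd^{3/2}L+d^2L)$ bits. At such accuracy our bound is $\widetilde O(sd^{7/5}L+d^{5/2}L)$ bits. This is polynomially smaller for $s\ge d^{1+\Omega(1)}$, and the saving is $d^{1/10}$ for $s\ge d^{11/10}$. For $s\le d$, their bound is at least as good as ours.

## 6 Conclusion

We have shown that the $\sqrt d$ full broadcasts of an interior point method are not the cheapest way for many clients to learn a halfspace or to solve a linear program. It suffices to send each client the equivalent of $\widetilde O(d^{2/5})$ vectors per halving of the error.

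Three questions remain. We have not determined the optimal exponent of $d$ per client. We do not know whether the additive term can be lowered from $d^{5/2}$ to $d^2$. Finally, our coordinator computes optimal designs over a convex body, and we do not know how to obtain the same communication in polynomial time.

# Appendix

**Roadmap.** Appendix A collects probability tools. Appendix B analyzes the designs, and Appendix C the admitted constraints. Appendices D and E prove that the ideal run is correct. Appendix F shows that the protocol reproduces it and counts the words.

Several lemmas exclude an *exceptional event* of small probability. Each lemma is applied conditionally on the past, assuming that no exceptional event has occurred so far. In particular, the current frame satisfies Definition 4.1. Lemmas E.2 and E.3 carry out this induction.

## A Probability

**Lemma A.1 (Median).** Let $Y_1,\dots,Y_q$ be independent, with $\Pr[Y_j<a]\le0.3$ and $\Pr[Y_j>b]\le0.3$. Then $\operatorname{med}_jY_j\in[a,b]$ except with probability $2e^{-\ell}$.

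*Proof.* By Hoeffding's inequality, each side fails with probability at most $\exp(-2(0.2)^2q)\le e^{-\ell}$. ∎

**Lemma A.2 (Matrix Chernoff bound [Tro12]).** Let $X_1,\dots,X_N$ be independent positive semidefinite $D\times D$ matrices with $\mathbb E X_j=I_D$ and $X_j\preceq\kappa I_D$. Then $\sum_jX_j\succeq\frac N2I_D$ except with probability $De^{-N/(8\kappa)}$.

**Lemma A.3 (Coordinate-wise embedding; [AMS99, SY21], [SWYZ23, Appendix D]).** Let $S$ have $b$ rows and independent uniform entries $\pm1/\sqrt b$. For fixed vectors $f$ and $\Delta$, the variable $\langle Sf,S\Delta\rangle$ has mean $\langle f,\Delta\rangle$ and variance at most $\frac2b\|f\|_2^2\|\Delta\|_2^2$.

**Lemma A.4 (Cauchy estimator [Ind06]).** Let $\xi_1,\dots,\xi_q$ have independent standard Cauchy entries, and fix a vector $f$. Except with probability $2e^{-\ell}$,
$$\tfrac12\|f\|_1\le\operatorname{med}_j|\langle f,\xi_j\rangle|\le2\|f\|_1 .$$

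*Proof.* Each $\langle f,\xi_j\rangle$ is distributed as $\|f\|_1Y$ with $Y$ standard Cauchy. We have $\Pr[|Y|<\frac12]=\Pr[|Y|>2]=\frac2\pi\arctan\frac12<0.3$. Apply Lemma A.1. ∎

**Lemma A.5 (Adaptive trials).** Let $\chi_1,\chi_2,\dots$ be fresh uniform variables in $[0,1]$. Let $\beta_j\ge0$ be determined before $\chi_j$ is drawn, and say that trial $j$ succeeds if $\chi_j\le\beta_j$. For $\lambda>0$, each of the following has probability at most $e^{-\lambda}$.

1. At some time $J$, no trial has succeeded and $\sum_{j\le J}\beta_j\ge\lambda$.
2. At some time $J$, the number of successes is at least $2\sum_{j\le J}\beta_j+\lambda$.

*Proof.* Let $Z_J$ count the successes up to time $J$. We have $(1-\beta)_+e^\beta\le1$ and $1+(e-1)\beta\le e^{2\beta}$. Hence
$$\mathbf 1[Z_J=0]\exp\Big(\sum_{j\le J}\beta_j\Big)\qquad\text{and}\qquad\exp\Big(Z_J-2\sum_{j\le J}\beta_j\Big)$$
are nonnegative supermartingales that start at $1$. By Ville's maximal inequality, each reaches $e^\lambda$ with probability at most $e^{-\lambda}$. ∎

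## B Regularized Designs

The set of pairs $(\Sigma_\pi,z_\pi)$, for $\pi$ on $P_t$, is the convex hull of a compact set. So $F$ attains its maximum at a finitely supported distribution. The last coordinate of every point is $1$, so $\det\Sigma_\pi$ is the determinant of the covariance of the first $d$ coordinates. Since $P_t$ contains a ball, the maximum is finite. Write $\Sigma_t=\Sigma_{\pi_t}$, which is invertible, and $F_t=F(\pi_t)$.

**Lemma B.1 (Spanning and stability).** Within an epoch:

1. $x^\top\Sigma_t^{-1}x\le2D$ for all $x\in P_t$;
2. $\|\Phi(z_{t'}-z_t)\|_2^2\le F_t-F_{t'}$ for all $t\le t'$.

*Proof.* Let $\pi$ be any distribution on $P_t$. The derivative of $F$ at $\pi_t$ in the direction of $\pi$ is nonpositive:
$$\frac1D\operatorname{tr}(\Sigma_t^{-1}\Sigma_\pi)-1-2\langle\Phi z_t,\Phi(z_\pi-z_t)\rangle\le0. \tag{1}$$
Taking $\pi$ to be the point mass at $x$ gives
$$\frac1Dx^\top\Sigma_t^{-1}x\le1+2\langle\Phi z_t,\Phi x\rangle-2\|\Phi z_t\|_2^2\le1+\frac12\|\Phi x\|_2^2\le2 .$$

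For part 2, use the concavity of $\ln\det$ and expand the square in $F$. This shows that $F(\pi)-F_t$ is at most the left side of (1) minus $\|\Phi(z_\pi-z_t)\|_2^2$. We may take $\pi=\pi_{t'}$, because $P_{t'}\subseteq P_t$. ∎

The *drop* of an epoch is $G=F_1-F_{t^*}\ge0$, where $t^*$ is the last step in which a design is computed. If there is no such step, put $G=0$.

**Lemma B.2 (Total drop).** The drops of all epochs sum to at most $3p\ell$.

*Proof.* Let $\Lambda(P)$ be the maximum of $\frac1D\ln\det\Sigma_\pi$ over distributions on $P$. Since $\|\Phi z\|_2\le1$ on $P_t$, we have $\Lambda(P_t)-1\le F_t\le\Lambda(P_t)$. So
$$G\le1+\Lambda(P_1)-\Lambda(P_{t^*}).$$

Every body on which a design is computed contains a translate of $\mathcal B$ scaled by $\epsilon/4$. By the covariance formula above, its value of $\Lambda$ is at least $\Lambda(\mathcal B)-2\ln(4/\epsilon)$. The bodies are nested over the whole run, so the sum telescopes. It is at most $p\ell+2\ln(4/\epsilon)\le3p\ell$. ∎

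## C Admitted Constraints

Fix a phase, and let $P^\circ$ be the outer body at its start.

**Lemma C.1 (Few violation patterns).** For every $\alpha>0$ there is a family $\mathcal V$ of subsets of $[n]$, determined at the start of the phase, with $\ln|\mathcal V|\le\ell Q\sqrt D/\alpha$ and the following property. For every $x\in P^\circ$, some $V\in\mathcal V$ satisfies
$$\{i:v_i(x)>2\alpha\}\subseteq V\subseteq\{i:v_i(x)>0\}. \tag{2}$$

*Proof.* We give two families. The first consists of the sets $\{i:v_i(x)>0\}$ themselves. Homogeneous halfspaces in $\mathbb R^D$ have VC dimension $D$, so by the Sauer–Shelah lemma there are at most $(n+1)^D$ such sets.

For the second, let $\phi=\Phi x$ and start from $\psi=0$. While some $i$ has $|\langle f_i,\phi-\psi\rangle|>\alpha$, add $\pm(\alpha/Q^2)f_i$ to $\psi$, using the sign of that inner product. Since $\|f_i\|_2\le Q$, each update lowers $\|\phi-\psi\|_2^2$ by at least $\alpha^2/Q^2$.

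As $\|\phi\|_2\le1$, there are at most $Q^2/\alpha^2$ updates. Hence there are at most $(2n+1)^{Q^2/\alpha^2}$ possible final vectors $\psi$. The set $V=\{i:-\langle f_i,\psi\rangle>\alpha\}$ satisfies (2).

The smaller of the two families has
$$\ln|\mathcal V|\le\ell\min\{D,Q^2/\alpha^2\}\le\ell Q\sqrt D/\alpha .\qquad∎$$

**Lemma C.2 (Violated constraints have little weight).** Fix $0\le h<H$ and a nonempty set $A\subseteq[n]$. Suppose weights $\omega_i$, for $i\in A$, start at zero and grow by adaptively chosen increments. Suppose an increment $\beta$ to $\omega_i$ admits $i$ with probability $\min\{1,m\beta/|A|\}$, using fresh randomness. Then, except with probability $e^{-\ell}$, at all times and for all $x$ in the current outer body,
$$\sum_{i\in A:\ v_i(x)>2\alpha_h}\omega_i\le2^{-h}|A| .$$

*Proof.* Take $\mathcal V$ from Lemma C.1 with $\alpha=\alpha_h$. Since $\alpha_h<Q$,
$$m2^{-h}=2\ell Q\sqrt D/\alpha_h\ge\ln|\mathcal V|+\ell .$$
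For each $V\in\mathcal V$, apply Lemma A.5(1) with $\lambda=m2^{-h}$ to the trials of the indices in $V\cap A$. By a union bound, except with probability $e^{-\ell}$, every $V$ whose weight reaches $2^{-h}|A|$ contains an admitted index.

Now let $x$ be in the current outer body. No admitted $i$ has $v_i(x)>0$, so the set $V$ from (2) contains no admitted index. Its weight is therefore less than $2^{-h}|A|$. ∎

## D Analysis of One Epoch

**Lemma D.1.** Except with probability $He^{-\ell}$, the following hold in an epoch.

1. $\sum_i\omega_{i,h}\le e^4n$ at all times, for every $h<H$.
2. $\sum_{I\text{ of depth }h}g_{i,I}\le\ell$, for every $i$ and every $h<H$.
3. If the epoch is completed, then $v_i(z_{[M]})\le1/2$ for every $i\in[n]$.

*Proof.* Apply Lemma C.2 to each depth, with $A=[n]$. The first increments are those of step 1 of Algorithm 2, and the later ones are $\omega_{i,h}g_{i,I}$.

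**Part 1.** Let $I$ have depth $h$, and let $W\ge n$ be the total weight of that depth before $I$ is processed. All trials for these weights took place before step $\min I$. By convexity, $z_I\in P_{\min I}$. So the constraints with $v_i(z_I)>2\alpha_h$ have total weight at most $2^{-h}n$.

All other constraints have $g_{i,I}\le e2^{-h}$. The total weight therefore grows by at most
$$2^{-h}n+e2^{-h}W\le4\cdot2^{-h}W.$$
After $2^h$ blocks it is at most $e^4n$.

**Part 2.** For $g\in[0,1]$ we have $2^g\le1+g$. Hence $2^{\sum_Ig_{i,I}}\le\omega_{i,h}\le e^4n\le2^\ell$.

**Part 3.** Fix $i$. Call a block $I$ *bad* if its depth is less than $H$ and $g_{i,I}=1$. By part 2, there are at most $H\ell\le\ell^2$ bad blocks.

Start from the block $[M]$, and repeatedly split any bad block into its two halves. This ends in a partition of $[M]$ into at most $\ell^2+1\le2\ell^2$ blocks, none of them bad.

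Let $I$ be a block of this partition, with depth $h$ and average $z_I$.

- If $h<H$, then $g_{i,I}<1$ gives $v_i(z_I)<2\alpha_hh\ln2\le2\ell\alpha_h$.
- If $h=H$, then $v_i(z_I)\le Q\le\alpha_H$.

In both cases $2^{-h}v_i(z_I)\le2\ell\alpha_0$. Since $v_i$ is linear,
$$v_i(z_{[M]})=\sum_I\frac{|I|}{M}\,v_i(z_I)\le2\ell^2\cdot2\ell\alpha_0=\frac12 .\qquad∎$$

## E Analysis of the Phases

### E.1 Finite Precision

We treat it as an exceptional event if some Cauchy entry exceeds $e^\ell$ in absolute value. This has probability at most $e^{-\ell}$ per entry.

**Lemma E.1.** Suppose that $\sigma_i\ge4^{-p}$ and that no exceptional event has occurred. If the constant in the word length is large enough, rounding the coordinator's messages changes each of $\widehat v_i$ and $\widehat\nu_i$ by at most $\zeta_0\le1$.

*Proof.* Let $\Xi=2nd/(\epsilon\delta)$. The entries of $R$ are at most $1$ in absolute value, and those of $B_k$ are at most $\sqrt{2\ell}$. Also $\|\Delta\|_2\le2$ and $e^\ell\le\Xi^{O(1)}$. So every transmitted number has absolute value at most $\Xi^{O(1)}$. Indices are sent exactly.

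A client computes $\widehat v_i$ and $\widehat\nu_i$ by a formula of constant depth. Its operations are sums of $\Xi^{O(1)}$ terms, products of two terms, medians, absolute values, soft thresholds and divisions. The only inexact divisors are $\sigma_i\ge\epsilon^2/64$ and $\tau_{ik}$, and $\tau_{ik}\ge\sigma_i/2$ by Lemma D.1(3).

The formula is therefore $\Xi^{O(1)}$-Lipschitz within distance $\Xi^{-O(1)}$ of the exact inputs. Since $1/\zeta_0\le\Xi^{O(1)}$, it suffices to send $O(\log\Xi)$ bits per number. ∎

### E.2 Renewing the Frame

**Lemma E.2.** Suppose a phase starts with a frame and with $\sigma_i\ge4^{-p}$ for all $i$. Except with probability $\operatorname{poly}(n,d,\ell)\,2^{-\ell}$, either the phase reports infeasibility, or both of the following hold.

1. The new tolerances satisfy $\sigma_i'\ge\sigma_i/4$.
2. Step 2(c) of Algorithm 1 defines a frame for the new outer body and $\sigma'$.

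*Proof.* **Tolerances.** By Lemma D.1(3),
$$\tau_{ik}=\sigma_i\big(1-v_i(z^{(k)})\big)\ge\sigma_i/2.$$
Step 2(b) gives $\sigma_i'=\frac1{2\ell}\sum_k\tau_{ik}$. Therefore
$$\sigma_i'\ge\sigma_i/4\qquad\text{and}\qquad\tau_{ik}\le2\ell\sigma_i'\quad\text{for every }k. \tag{3}$$

**The Euclidean bound.** Condition on epoch $k$ and on the index $t$ drawn in step (iii). Let $c_1,\dots,c_N$ be the columns of $C_k$. By Lemma B.1(1), Lemma A.2 applies to the matrices $\Sigma_t^{-1/2}c_jc_j^\top\Sigma_t^{-1/2}$ with $\kappa=2D$. So $C_kC_k^\top\succeq\frac N2\Sigma_t$, except with probability $De^{-\ell}$.

In that case $C_kC_k^\dagger=I_D$, and for all $x\in P_t$,
$$\|C_k^\dagger x\|_2^2=x^\top(C_kC_k^\top)^{-1}x\le4D/N\le1 .$$
The outer body at the end of the phase is contained in $P_t$. Hence the new matrices satisfy $B_k\Phi=I_D$, and $\|\Phi x\|_2\le1$ on that body.

**The $\ell_1$ bound.** In epoch $k$, put
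$$\nu_i=\|C_k^\top a_i\|_1/(N\tau_{ik}).$$
By Lemmas A.4 and E.1, except with probability $2ne^{-\ell}$, every $i\in U$ satisfies
$$\nu_i/2-1\le\widehat\nu_i\le2\nu_i+1. \tag{4}$$
So a constraint that receives the label $k$ has $\nu_i\le20$. By (3), the new matrix $B_k$ satisfies
$$\|B_k^\top a_i\|_1=\ell^{1/2}N\tau_{ik}\nu_i\le40\ell^{3/2}N\sigma_i'=Q\sigma_i' .$$

**Every constraint receives a label.** Suppose $U$ is nonempty at the start of epoch $k$. Apply Lemma C.2 to step (i), with $A=U$ and unit weights, for each $h<H$. Except with probability $He^{-\ell}$, for every $x\in P_1$ and every $h<H$, at most a $2^{-h}$ fraction of $U$ has $v_i(x)>2\alpha_h$. Since $v_i(x)\le Q\le2\alpha_{H-1}$,
$$\frac1{|U|}\sum_{i\in U}v_i(x)_+\le2\alpha_0+\sum_{h=0}^{H-2}2\alpha_{h+1}2^{-h}\le4H\alpha_0\le\frac14. \tag{5}$$

Now condition on everything before step (iii). Each column of $C_k$ has marginal law $\overline\pi=\frac1M\sum_t\pi_t$. This law is supported on $P_1$ and has mean $z^{(k)}$. Using $|\langle a_i,x\rangle|=\langle a_i,x\rangle+2\sigma_iv_i(x)_+$, we get
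$$\mathbb E[\nu_i]=\frac{\langle a_i,z^{(k)}\rangle+2\sigma_i\,\mathbb E_{\overline\pi}[v_i(x)_+]}{\tau_{ik}}\le1+4\,\mathbb E_{\overline\pi}[v_i(x)_+] .$$
By (5), the average of $\mathbb E[\nu_i]$ over $U$ is at most $2$. By Markov's inequality, the expected number of $i\in U$ with $\nu_i>4$ is at most $|U|/2$. By (4), every $i$ with $\nu_i\le4$ leaves $U$.

Let $Y_k$ be the size of $U$ after epoch $k$, set to zero if the run has ended or an exceptional event has occurred. We have shown that $\mathbb E[Y_k]\le\frac12\mathbb E[Y_{k-1}]$. Hence $\Pr[Y_\ell\ge1]\le n2^{-\ell}$. Adding the probabilities of the exceptional events proves the lemma. ∎

### E.3 Correctness of the Ideal Run

**Lemma E.3.** With probability at least $1-\delta/3$, no exceptional event occurs in the ideal run. In that case the run solves $\epsilon$-feasibility.

*Proof.* Initially $\sigma_i=1$, $\|\Phi x\|_2\le1$ on $\mathcal B$, and $\|B_1^\top a_i\|_1\le2\sqrt{2D}\le Q$. So the first phase has a frame. By Lemma E.2 and induction, every phase has a frame, and $\sigma_i\ge4^{-j}$ after $j$ phases. The total failure probability is at most $p\cdot\operatorname{poly}(n,d,\ell)\,2^{-\ell}$, which is at most $\delta/3$ for large $C_0$.

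Suppose that some $w^*$ in the unit ball satisfies all constraints exactly. Every point of the form $(1-\epsilon/4)w^*+(\epsilon/4)w$, with $\|w\|_2\le1$, lies in the unit ball and within distance $\epsilon/2$ of $w^*$. Its lift $x$ therefore has $\langle a_i,x\rangle\ge0$ for all $i$. So $P$ always contains a ball of radius $\epsilon/4$, and infeasibility is never reported wrongly.

Now suppose that all phases are completed. By induction and convexity, $y\in(1-\theta)\mathcal B$. At the end, $\theta=2^{-p}\le\epsilon/4$ and $\langle a_i,y\rangle+\theta>0$. The output thus has $\|w\|_2\le1$ and
$$\langle u_i,w\rangle-b_i+\frac\epsilon2=\frac{\langle a_i,y\rangle}{1-\theta}\ge-\frac{\theta}{1-\theta}\ge-\frac\epsilon2 .\qquad∎$$

## F Communication

### F.1 The Protocol Reproduces the Ideal Run

**Lemma F.1.** With probability at least $1-\delta$, the ideal run has no exceptional event, the protocol admits exactly the same constraints at the same times, and each epoch has $O(\ell m)$ uploads.

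*Proof.* Condition on all randomness except the sketching matrices, and suppose that the ideal run has no exceptional event. This fixes the vectors $f_i$ and the points $z_I$ of the ideal run. It also fixes the anchors and the differences $\Delta$ that Algorithm 3 would form from them.

Apply Theorem 4.2 to these at most $p\ell Mn$ pairs $(f_i,\Delta)$. For large $C_0$, all the estimates succeed except with probability $\delta/3$.

We now argue by induction over the blocks. Suppose the two runs agree before a block $I$ of depth $h$ is processed. By Theorem 4.2 and Lemma E.1,
$$|\widehat v_i-v_i(z_I)|\le\zeta_h+Q\rho_h/r+\zeta_0\le\alpha_h/\ell ,$$
and the same bound held for the earlier blocks of this depth.

The function $\ln g_{i,I}$ is $\frac1{2\alpha_h}$-Lipschitz in the violation. So $|\ln(\widehat g_{i,I}/g_{i,I})|\le\frac1{2\ell}$, and hence $|\widehat g_{i,I}-g_{i,I}|\le g_{i,I}/\ell$. Summing over the earlier blocks $I'$ of depth $h$ and using Lemma D.1(2),
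$$|\ln(\widehat\omega_{i,h}/\omega_{i,h})|\le\sum_{I'}|\widehat g_{i,I'}-g_{i,I'}|\le1 .$$
Consequently
$$\omega_{i,h}\,g_{i,I}\ \le\ e^2\,\widehat\omega_{i,h}\,\widehat g_{i,I}\ \le\ e^4\,\omega_{i,h}\,g_{i,I}. \tag{6}$$
By the left inequality, every constraint that the ideal run admits is uploaded. The coordinator applies the exact rule to the uploads, so it admits the same set. All other steps are identical in the two runs. This completes the induction.

It remains to count the uploads, and for this we drop the conditioning. By the right inequality of (6), every upload in Algorithm 3 satisfies
$$\chi_{i,I}\le e^4\frac mn\omega_{i,h}\,g_{i,I}.$$
This is an event of the ideal run. By Lemma D.1(1), these thresholds sum to at most $e^8m$ over one depth of one epoch. Lemma A.5(2) then bounds the number of such events by $2e^8m+\ell$, except with probability $e^{-\ell}$. In the same way, each of the two direct sampling steps has at most $2m+\ell$ uploads.

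A union bound over depths and epochs costs at most $\delta/3$. Together with Lemma E.3, the total failure probability is at most $\delta$. ∎

### F.2 The Number of Anchors

**Lemma F.2.** In an epoch with drop $G$, each depth uses at most $1+(1+G)\rho_0^{-2/3}$ anchors.

*Proof.* Let $I_1,\dots,I_A$ be the blocks of depth $h$ whose averages become anchors, in order. The difference $z_{I_{j+1}}-z_{I_j}$ is an average of differences $z_{t'}-z_t$ with $t\in I_j$ and $t'\in I_{j+1}$. By convexity and Lemma B.1(2),
$$\rho_h^2<\|\Phi(z_{I_{j+1}}-z_{I_j})\|_2^2\le F_{\min I_j}-F_{\max I_{j+1}} .$$
The intervals $[\min I_j,\max I_{j+1}]$ are disjoint for indices $j$ of the same parity, and $F_t$ is nonincreasing. Hence $(A-1)\rho_h^2\le2G$.

We also have $A\le2^h$ and $\rho_h=2^h\rho_0$. Therefore
$$(A-1)^3\le4^h\cdot\frac{2G}{4^h\rho_0^2}=\frac{2G}{\rho_0^2}.$$
Finally, $(2G)^{1/3}\le1+G$. ∎

### F.3 Main Result

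**Theorem F.3 (Formal version of Theorem 5.1).** Let Assumption 3.1 hold, and let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is a protocol with shared randomness that, on every input, solves $\epsilon$-feasibility with probability at least $1-\delta$. It always communicates at most
$$O\big((sd^{7/5}+d^{5/2})\cdot p\cdot\ell^{O(1)}\big)$$
words of $O(L+\log(2nd/(\epsilon\delta)))$ bits each, where $p=\lceil\log_2(4/\epsilon)\rceil$ and $\ell=O(\log(ndp/\delta))$.

*Proof.* On the event of Lemma F.1, the output is correct by Lemma E.3. We count the words on this event. Apart from uploaded constraints, the channel of one client carries the following.

- **Start of a phase.** The vector $y$ and the matrices $B_kR^\top$ take $\widetilde O(dr)$ words.
- **Tests and replies.** The size of $U$, the vectors $z^{(k)}$ and $C_k\xi_j$, and one reply for each of the fewer than $M$ processed blocks take $\widetilde O(d)$ words per epoch.
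- **Sketches.** The vectors $S_j\Delta$ take $\widetilde O(r)$ words per block, so $\widetilde O(dr)$ words per epoch.
- **Large entries.** A sketched difference at depth $h$ has $\|\Delta\|_2\le\min\{\rho_h,2\}$. The number of nonzero entries of $\Delta^{\zeta_h}$ is therefore at most
$$\frac{\|\Delta\|_2^2Q^2}{\zeta_h^2}\le\frac{2\rho_hQ^2}{\zeta_h^2}=\frac{2rQ}{2^h\zeta_0}.$$
 Over all blocks of all depths, this gives $2HrQ/\zeta_0=\widetilde O(dr)$ entries per epoch.
- **Anchors.** We have $\rho_0^{-2/3}=\widetilde O((d/r)^{2/3})$. By Lemmas F.2 and B.2, the whole run has $\widetilde O(p\,(d/r)^{2/3})$ anchors, each of $D$ words.

There are $p\ell$ epochs, so these items total
$$\widetilde O\big(p\,(dr+d\,(d/r)^{2/3})\big)=\widetilde O(p\,d^{7/5})$$
words per client. By Lemma F.1, the uploads of all clients together take $O(p\ell\cdot\ell m\cdot d)=\widetilde O(p\,d^{5/2})$ words.

To make the bound hold always, the parties abort if a step is undefined or if the budget would be exceeded. Neither happens on the event of Lemma F.1. ∎

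### F.4 Proofs of the Corollaries

*Proof of Corollary 5.2.* Let $\gamma'\in(\gamma/2,\gamma]$ be a power of two. Apply Theorem F.3 with $b_i=\gamma'$ and $\epsilon=\gamma'/2$. The system is feasible, so the output satisfies $\langle u_i,w\rangle\ge\gamma'/2>0$ for every $i$. ∎

*Proof of Corollary 5.3.* For $\lambda\in[-1,1]$, define a system as follows. In part 1, it consists of the constraints $\langle u_i,w\rangle\ge\lambda$. In part 2, it consists of the given constraints together with $\langle c,w\rangle\ge\lambda$, which is handed to one client. In both cases the system is feasible exactly when $\lambda$ is at most the optimal value, and this value lies in $[-1,1]$.

We bisect, using Theorem F.3 with accuracy $\epsilon/2$. Start with $\lambda_-=-1$ and $\lambda_+=1$, and store the point returned at $\lambda_-$. If the run at the midpoint returns a point, store it and move $\lambda_-$ to the midpoint. Otherwise move $\lambda_+$ there. The optimal value is always at most $\lambda_+$.

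After $O(\log(2/\epsilon))$ runs, $\lambda_+-\lambda_-\le\epsilon/2$. The stored point then has value at least $\lambda_--\epsilon/2\ge\lambda_+-\epsilon$. In part 2, it also violates no constraint by more than $\epsilon/2$. Every midpoint fits in one word. Dividing $\delta$ equally among the runs completes the proof. ∎
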